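# Model-Checking of Linear-Time Properties from the Transitive Closure of a Possibilistic Kripke Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite possibilistic Kripke structure, the possibility of repeated reachability is given by a closed formula in the transitive closure $P^+$ of the transition distribution $P$. We determine all $\omega$-regular properties that have a closed (first-order) formula in $P$ and $P^+$. For each fixed LTL property, threshold model checking with $P^+$ supplied is shown to be in $\mathsf{AC}^0$, $\mathsf L$-complete or $\mathsf{NL}$-complete, and a closed formula exists exactly in the first case. Two decidable conditions on the ordered syntactic semigroup determine the case. The first condition also characterizes the properties whose possibility, when positive, is always attained by joining boundedly many optimal paths and transitions. For $\omega$-regular properties beyond LTL a fourth case occurs. An example illustrates all four cases.

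**Index Terms.** Possibilistic Kripke structure, transitive closure, model checking, linear temporal logic, syntactic semigroup, logarithmic space.

## I. Introduction

A linear-time property is usually checked by searching the product of the system with an automaton [2]. Li and Li [1] carried this method over to systems whose uncertainty is described by a possibility measure, and Li [3] extended it to fuzzy properties. In this method each new property requires a new product and a new reachability computation.

For reachability and repeated reachability, however, Li and Li need no product. They fix an optimal path $m(s,t)$ for each pair of states, join such paths, and obtain

$$Po(s\models\square\lozenge B)=\bigvee_{t\in B}P^+(s,t)\wedge P^+(t,t).\tag{1}$$

The matrix $P^+$ depends only on the system, so it can be computed once and reused. Constrained reachability, in contrast, is treated in [1] by fixed-point iteration. This raises a question: *which properties can be checked from the transitive closure of the system itself?*

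We know of no earlier study of this question, even for ordinary Kripke structures. The closest classifications restrict the paths or the graphs. Bagan, Bonifati and Groz [4] proved a trichotomy for simple paths under a regular constraint. Ramaswamy, Sarma and Sunil [5] and Krishnakumar, Mittal and Sarma [6] found logspace and $\mathsf{NL}$-hard cases of reachability in monoid-labelled undirected graphs. Here the graph is directed and arbitrary, and plain reachability is given for free.

In this paper the question is answered for all $\omega$-regular properties over finite structures, by means of two decidable conditions (R) and (C).

- If (R) fails, the closure does not help and model checking is $\mathsf{NL}$-complete.
- If (R) holds, boundedly many paths $m(s,t)$ and transitions always suffice, however the $m(s,t)$ are chosen, and model checking is in $\mathsf L$. It is $\mathsf L$-complete if (C) fails.
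- A closed formula exists exactly when (R) and (C) hold and the property is definable in LTL.

Several ideas are borrowed. Condition (R) is the local form of the inequality by which Pin and Weil [8] characterized the polynomial closure of the group languages. Like their result, our logspace algorithm rests on Ash's theorem [9], [10]. It applies Reingold's theorem [11] to a product with a group, as in [5]. Building constrained paths from few optimal ones recalls the restoration lemma [7], and Lemma 12 adapts the ideal induction of Schützenberger [12] from words to graphs.

Section II gives the definitions. Section III studies concatenations of optimal paths, and Section IV proves the classification. Section V contains the example, and Section VI concludes.

## II. Possibilistic Kripke structures and syntactic semigroups

### A. Possibilistic Kripke structures and closed formulas

**Definition 1** ([1]). A finite *possibilistic Kripke structure* $M=(S,P,I,AP,L)$ consists of finite sets $S$ and $AP$, a labelling $L:S\to\Sigma=2^{AP}$, and maps $P:S\times S\to[0,1]$ and $I:S\to[0,1]$. The vector $I$ and every row of $P$ have maximum $1$. An infinite path $s_0s_1\cdots$ has trace $L(s_0)L(s_1)\cdots$ and possibility $I(s_0)\wedge\bigwedge_{i\ge0}P(s_i,s_{i+1})$. For $K\subseteq\Sigma^\omega$, $Po^M(K)$ is the largest possibility of a path with trace in $K$, or $0$ if there is none.

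Paths may repeat states. The entry $P^+(s,t)$ is the maximum, over nonempty paths from $s$ to $t$, of the least transition possibility on the path. A *route table* chooses a path $m(s,t)$ attaining this maximum whenever $P^+(s,t)>0$. The chosen paths are called *routes*.

**Definition 2.** *Terms* are built from
$$0,\quad 1,\quad I(s),\quad P(s,t),\quad P^+(s,t),\quad [s=t],\quad [L(s)=a]$$
by $\wedge$, $\vee$, $\bigwedge_s$, $\bigvee_s$ and comparisons $[\tau\le\tau']$. Here $s,t$ are state variables, and a bracket has value $1$ if true and $0$ otherwise. A *closed formula* for $K$ is a term without free variables that equals $Po^M(K)$ in every finite $M$.

For fixed $K$, the problem $\mathrm{MC}^+(K)$ asks, given $M$, $P^+$ and $\lambda\in(0,1]$, whether $Po^M(K)\ge\lambda$.

Numbers are written in binary, and $P^+$ is promised to be correct. Hardness refers to $\mathsf{AC}^0$ many-one reductions that keep the promise.

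The *cut* $G_\lambda$ is the labelled graph with edges $\{P\ge\lambda\}$ and initial states $\{I\ge\lambda\}$. Its transitive closure is $\{P^+\ge\lambda\}$. It *accepts* if some infinite path from an initial state has its trace in $K$, which happens exactly when $Po^M(K)\ge\lambda$. Throughout, **first-order formulas over a graph may use the transitive closure of its edge relation.**

**Lemma 1.** If acceptance of cuts is first-order definable, then $K$ has a closed formula. If $K$ has a closed formula, then $\mathrm{MC}^+(K)\in\mathsf{AC}^0$.

*Proof.* Let $\Phi$ define acceptance. For a term $\tau$, translate $\Phi$ into a $\{0,1\}$-valued term $\Phi[\tau]$ about $G_\tau$. An edge atom becomes $[\tau\le P(s,t)]$, closure and initial-state atoms are treated alike, and negation becomes $[\,\cdot\le0]$. A positive $Po^M(K)$ is a value of $\tau=I(r)\wedge P(r',r'')$. Hence
$$Po^M(K)=\bigvee_{r,r',r''}(\tau\wedge\Phi[\tau]).$$
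The second claim holds because comparisons, maxima and minima of binary numbers are computable in $\mathsf{AC}^0$. ∎

### B. The ordered syntactic semigroup

Fix an $\omega$-regular $K$. For $x,y\in\Sigma^+$, write $x\le y$ if, for all $u,v\in\Sigma^*$ and $w\in\Sigma^+$,
$$uxvw^\omega\in K\Rightarrow uyvw^\omega\in K,\qquad u(xv)^\omega\in K\Rightarrow u(yv)^\omega\in K.$$
Identifying $x$ and $y$ when $x\le y\le x$ gives an ordered semigroup $T$. The class of a word is its *value*. The value of a path $s_0\cdots s_n$ is that of $L(s_0)\cdots L(s_{n-1})$. Empty paths have value $1$, the identity adjoined in $T^1$.

We use the following standard facts [13], [14].

- $T$ is finite and computable from a Büchi automaton for $K$.
- Membership of an infinite product of nonempty words in $K$ depends only on their values. We may therefore write $x_0x_1\cdots\in K$ for $x_i\in T$, and group factors freely.
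- $K$ is definable in LTL if and only if $T$ is *aperiodic*, that is, contains no nontrivial group.

By Ramsey's theorem every infinite product can be grouped as $vw^\omega$ with $v,w\in T$. We call such an expression a *tail*. The same argument, applied to the visits to a recurring vertex, turns an accepted path in a finite graph into an accepted *lasso* $\alpha\beta^\omega$ with the same start and no new edges.

Fix $\rho\ge2$ such that $x^\rho$ is idempotent for all $x\in T$. For an idempotent $e$, the set $eTe$ is a monoid with identity $e$.

**Definition 3.** The conditions below are required for all idempotents $e$, all $x,y\in eTe$, all $u\in T$ and all tails $\xi$.

- **(R)** $e\le x^\rho$.
- **(C1)** If $ux^\omega\in K$, then $u(xy)^\omega\in K$.
- **(C2)** If $ux\xi\in K$, then $u(xy)^\omega\in K$ or $u(xy)^\rho\xi\in K$.

We call (R) the *route condition*. The *cycle condition* **(C)** is the conjunction of (C1) and (C2).

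In the constructions below, an *$x$-block* is a chain of fresh states whose labels spell a fixed word of value $x$. A *link* is a transition from the last state of one block to the first state of another, or of the same block. Transitions have possibility $1$ unless stated otherwise.

## III. Concatenations of optimal paths

Under (R), a long product can be shortened using shortcuts whose values are chosen by an adversary.

**Lemma 2.** Assume (R). There is a constant $k$ with the following property. For any $n\ge1$ and any elements $\mu_{ij}\in T$, $0\le i<j\le n$, there are indices $0=i_0<\cdots<i_r=n$ with $r\le k$ and
$$\mu_{01}\mu_{12}\cdots\mu_{n-1,n}\le\mu_{i_0i_1}\cdots\mu_{i_{r-1}i_r}.\tag{2}$$

*Proof.* The full sequence of indices satisfies (2). Take a shortest sequence that does. Colour each pair $p<q$ of even numbers in $\{0,\dots,r\}$ by
$$(\mu_{i_pi_{p+1}}\cdots\mu_{i_{q-1}i_q},\ \mu_{i_pi_q})\in T^2.$$
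If $r$ exceeds a constant, Ramsey's theorem gives $2\rho+2$ numbers all of whose pairs have one colour $(e,x)$. Any three of them show that $e^2=e$.

These numbers delimit $2\rho+1$ consecutive segments of the product. Each has value $e$ and at least two factors. Replace the second, fourth, …, $2\rho$-th segment by its single shortcut, which has value $x$. The product of the segments changes from $e$ to $e(xe)^\rho=(exe)^\rho\ge e$. So (2) holds for a shorter sequence, a contradiction. ∎

A lasso $\alpha\beta^\omega$ *has at most $k$ pieces* if $\alpha$ and $\beta$ are concatenations of at most $k$ routes and single transitions in total.

**Theorem 3.** Let $K$ be $\omega$-regular.

(i) Suppose (R) holds. For every finite $M$ with $Po^M(K)>0$ and every route table, $Po^M(K)$ is attained by a lasso with trace in $K$ and at most $2k$ pieces, where $k$ is the constant of Lemma 2.

(ii) Suppose (R) fails. For every $n$ there is a structure with $O(n)$ states and $Po^M(K)>0$ in which, for every route table, every lasso with trace in $K$ needs at least $n$ pieces. Moreover, $\mathrm{MC}^+(K)$ is $\mathsf{NL}$-complete.

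*Proof.* (i) Let $\alpha\beta^\omega$ attain $Po^M(K)$, with $\alpha=s_0\cdots s_n$ nonempty. Let $\mu_{ij}$ be the value of the transition $s_is_j$ if $j=i+1$, and of $m(s_i,s_j)$ otherwise. Apply Lemma 2, and treat $\beta$ in the same way. The values of $\alpha$ and $\beta$ can only increase, so the trace stays in $K$. Replacing a subpath by a route does not lower the possibility.

(ii) Choose an idempotent $e$ and $x\in eTe$ such that $f=x^\rho$ satisfies $e\not\le f$. Then $ef=fe=f=f^2$, and one of the following holds:

- (a) $uevw^\omega\in K$ and $ufvw^\omega\notin K$;
- (b) $u(ev)^\omega\in K$ and $u(fv)^\omega\notin K$.

Replacing $u,v$ by $ue,ev$, we may assume $u,v\in T$.

Let $D$ be a graph with nonempty layers $0,\dots,n$, edges only from each layer to the next, first layer $\{s\}$ and last layer $\{t\}$. Reachability from $s$ to $t$ in such graphs is $\mathsf{NL}$-complete. Build $M$ as follows.

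- Replace each vertex by an $e$-block, and each edge by a *direct link* of possibility $1/2$.
- Between consecutive layers put one $f$-block, linked from every block of the earlier layer and to every block of the later one.
- Link a $u$-block to $s$, and make its first state the only initial state. Link $t$ to a $v$-block.
- In case (a), link the $v$-block to a $w$-block that is linked to itself. In case (b), link it to $s$.

Every direct link has a detour of possibility $1$. Hence $P^+$ is $\{0,1\}$-valued and does not depend on the edges of $D$, and it can be written down in $\mathsf{AC}^0$.

A passage through the layers has value $e$ if all its links are direct, and value $f$ otherwise. So $Po^M(K)$ is $1/2$ if $s$ reaches $t$ in $D$, and $0$ otherwise. This proves hardness. Membership in $\mathsf{NL}$ follows by guessing a lasso in the product of the cut with a Büchi automaton.

Finally, let $D$ be a single path. A lasso with trace in $K$ contains all $n$ direct links, and no route contains any of them. ∎

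**Example 4.** Let $a,b,c$ be distinct letters. The properties $a\,\mathsf U\,b$, $\square a$ and $\lozenge\square a$ violate (R), as the values $e$ of $a$ and $x$ of $aca$ show. Thus constrained reachability remains $\mathsf{NL}$-complete when $P^+$ is known.

## IV. Model-checking with a given transitive closure

### A. Typed graphs

Conditions (R) and (C) concern the monoids $eTe$. We first make the idempotents visible in the graph.

**Definition 4.** A *typed graph* $H$ is a finite directed multigraph in which each vertex $p$ has an idempotent *type* $e_p\in T$, and each edge $p\to q$ has a label in $e_pTe_q$. It also has a set of *starts* $(u,p)$ with $u\in Te_p$. The value of a path is the product of its labels. $H$ *accepts* if, for some start $(u,p)$, some infinite path from $p$ has labels $x_1,x_2,\dots$ with $ux_1x_2\cdots\in K$.

We write $p\preceq q$ if a possibly empty path leads from $p$ to $q$, and $p\prec q$ if moreover $q\not\preceq p$. A *component* is a strongly connected component.

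**Lemma 5.** From a cut $G$ one can define in first-order logic a typed graph $H$, together with its transitive closure, such that $H$ accepts if and only if $G$ does.

*Proof.* Let $d=|T|+1$, and let $f$ be idempotent. An *$f$-anchor* is a path of length between $1$ and $d$ whose value $x$ satisfies $xf=x$. Every path of length $d$ begins with an anchor. Indeed, two of its nonempty prefixes have the same value $x=xz$, and then $x=xz^\rho$. An *$f$-step* is a path of length at most $2d$ that ends with an $f$-anchor.

The vertices of $H$ are the pairs $(s,e)$, of type $e$, where $s$ is a state and $e$ an idempotent. An $f$-step from $s$ to $t$ of value $x$ gives an edge $(s,e)\to(t,f)$ labelled $ex$, for each $e$. If $s$ is initial, it also gives the start $(x,(t,f))$.

Each inserted idempotent is absorbed by the preceding factor, and every infinite path of $G$ splits into anchors. So acceptance is preserved.

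A nonempty path from $(s,e)$ to $(t,f)$ exists exactly when $s$ equals or reaches the first state of an $f$-anchor ending in $t$. Necessity is clear. For sufficiency, split the connecting path into anchors and a remainder shorter than $d$, and join the remainder to the final anchor. This condition is first-order. ∎

Let $\Delta(p,q)$ be the set of $x\in T$ such that some nonempty path from $p$ to $q$ has value $\ge x$.

**Definition 5.** A *sample* of $H$ assigns to each pair a subset $V(p,q)\subseteq\Delta(p,q)$, which is nonempty whenever $\Delta(p,q)$ is.

**Lemma 6.** Assume (R). One first-order sentence, evaluated on a typed graph with an arbitrary sample, decides whether the graph accepts.

*Proof.* We have $x\in\Delta(p,q)$ if and only if $x\le x_1\cdots x_r$ for some chain $p=p_0,\dots,p_r=q$ with $1\le r\le k$, where each $x_i$ labels an edge $p_{i-1}\to p_i$ or lies in $V(p_{i-1},p_i)$. One direction is concatenation. The other is Lemma 2, with shortcuts taken from the sample. So $\Delta$ is definable.

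The graph accepts exactly when $uxy^\omega\in K$ for some start $(u,p)$, some vertex $q$, some $x\in\Delta(p,q)$ and some $y\in\Delta(q,q)$. ∎

### B. A logarithmic-space algorithm

It remains to compute a sample. Inside a component the closure gives no guidance towards a path, so we shall find an element of $\Delta(p,q)$ without finding a path.

We use Ash's theorem [9] in the following form. It is [10, Theorem 8] applied to two automata, one of which accepts only the empty word.

> Let $\mathcal A$ be a finite automaton over $\Gamma$. For each transition $q\xrightarrow{a}q'$ lying on a cycle, add a transition $q'\xrightarrow{a^{-1}}q$. Suppose the resulting automaton accepts no word that equals $1$ in the free group on $\Gamma$. Then some morphism $\eta$ from $\Gamma^*$ to a finite group satisfies $\eta(w)\ne1$ for every word $w$ accepted by $\mathcal A$.

Let $\Gamma$ be the set of triples $(f,x,g)$ with $f,g$ idempotent and $x\in fTg$. An edge $p\xrightarrow{x}q$ of a typed graph spells the letter $(e_p,x,e_q)$.

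**Lemma 7.** Assume (R). There is a morphism $\eta$ from $\Gamma^*$ to a finite group $\mathcal G$ with the following property. In any typed graph, if a nonempty path joins two vertices of the same type $e$ and has $\eta$-image $1$, then its value is $\ge e$.

*Proof.* Fix $e$. Let $\mathcal A$ have the states $(y,f)$ with $f$ idempotent and $y\in Tf$. The letter $(f,x,g)$ sends $(y,f)$ to $(yx,g)$. The initial state is $(e,e)$, and the final states are the $(y,e)$ with $e\not\le y$. Order states with the same second coordinate by their first coordinate. Letters act monotonically.

We claim that if, in the extended automaton, a word equal to $1$ in the free group leads from $q$ to $q'$, then $q\le q'$. Such words are generated from the empty word by concatenation and by $z\mapsto a^{-1}za$ and $z\mapsto aza^{-1}$. We use induction, and concatenation is immediate.

For $a^{-1}za$, we have $q=ra$ and $q'=r'a$ with $r\le r'$. So $q\le q'$.

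For $aza^{-1}$, we have $qa\le q'a$, and $q'aw=q'$ for some $w\in\Gamma^*$. Both $q$ and $q'$ can read $a$, so they have the same second coordinate $f$. The word $aw$ multiplies the first coordinate by an element of $fTf$. By (R) and monotonicity,
$$q\le q(aw)^\rho\le q'(aw)^\rho=q'.$$

Hence no word equal to $1$ is accepted, and Ash's theorem gives a morphism $\eta_e$. Take the product of the $\eta_e$ over all idempotents $e$. ∎

**Theorem 8.** If (R) holds, then $\mathrm{MC}^+(K)\in\mathsf L$.

*Proof.* By Lemmas 5 and 6, it suffices to compute in logarithmic space one element of each nonempty $\Delta(p,q)$.

First let $p,q$ lie in one component $X$. For $r,r'\in X$, write $r\approx r'$ if they have the same type and a possibly empty path from $r$ to $r'$ has $\eta$-image $1$.

Consider the graph on $X\times\mathcal G$ with an edge $(r,g)\to(r',g\eta(a))$ for each edge $r\to r'$ spelling $a$. Each of its edges lies on a cycle, obtained by repeating a closed path of $X$ exactly $|\mathcal G|$ times. Reachability in this graph is therefore undirected connectivity, which is in $\mathsf L$ [11]. So $\approx$ is decidable in logarithmic space.

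Search exhaustively for a configuration
$$p=p_1\xrightarrow{x_1}q_1\approx p_2\xrightarrow{x_2}q_2\approx\cdots\approx p_j\xrightarrow{x_j}q_j\approx q,\qquad 1\le j\le|T||\mathcal G|.$$
To see that one exists, follow any nonempty path from $p$ to $q$. After each edge, jump to the last position that has the same type and the same $\eta$-image of the prefix. Each pair of a type and a group element is then used at most once.

For any such configuration, Lemma 7 and the equations $x_ie_{q_i}=x_i$ give $x_1\cdots x_j\in\Delta(p,q)$.

For general $p,q$, keep a current vertex $p'$, initially $p$, and a running product. While $p'\prec q$, choose the first edge $r\to r'$ that leaves the component of $p'$ and has $r'\preceq q$. Multiply by the element computed above for $(p',r)$, unless $p'=r$, and then by the label of the edge. Move to $r'$. No component is entered twice. On reaching the component of $q$, multiply by the element for $(p',q)$, unless $p'=q$. ∎

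### C. The cycle condition

If (C) fails, acceptance depends on the order of states around a cycle, which the closure does not reveal.

**Proposition 9.** If (R) holds and (C) fails, then $\mathrm{MC}^+(K)$ is $\mathsf L$-hard.

*Proof.* Take $e,x,y,u$, and if necessary $\xi$, witnessing the failure. Given a sequence of blocks, link them into a cycle, and link an initial $u$-block to the first of them. The symbol $\#$ denotes an $e$-block with an extra link to a lasso spelling $\xi$.

If (C1) fails, the sequence $(xy)^\rho$ of $2\rho$ blocks is rejected. The sequence $x^\rho y^\rho$ is accepted, because $x^\rho\le x^\rho y^\rho$ by (R).

If (C2) fails, the sequence $(xy)^\rho\#$ is rejected, and $x\,\#\,y(xy)^{\rho-1}$ is accepted.

In both cases the two sequences are permutations of each other. Passing between them by adjacent transpositions, we find an accepted sequence $\sigma\beta\gamma\sigma'$ and a rejected sequence $\sigma\gamma\beta\sigma'$, where $\beta,\gamma$ are single blocks.

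Given a directed line by its successor relation, and distinct vertices $s,t$, it is $\mathsf L$-complete under first-order reductions to decide whether $s$ precedes $t$ [15]. Replace $s$ by $\beta$, $t$ by $\gamma$, and every other vertex by an $e$-block. Insert the resulting line between $\sigma$ and $\sigma'$.

Since $e$ is the identity of $eTe$, the structure accepts exactly when $s$ precedes $t$. The cycle is a single component whatever the order of its blocks, so $P^+$ can be written down in $\mathsf{AC}^0$. ∎

If (C) holds, we can shrink every component to bounded size. We begin with the algebraic step.

**Lemma 10.** Assume (R) and (C). Let $e$ be idempotent and $N=eTe$. Let $f\in N$ be an idempotent with $uf^\omega\notin K$, where $u\in T$. Let $F$ be the submonoid of $N$ generated by $\{y\in N:f\in NyN\}$. Then:

(a) $ufz^\omega\notin K$ for all $z\in F$;

(b) if $\xi$ is a tail and $ufy\xi\notin K$ for some $y\in F$, then $uz\xi\notin K$ for all $z\in F$.

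*Proof.* Call $x\in N$ a *left factor* if $f\in xN$. If $f=xyx'$ in $N$, then $x$ and $xy$ are left factors, and $y\le x^{\rho-1}(xy)$ by (R). So every element of $F$ lies below a product of left factors. Also $z\le fz$ for all $z\in N$, again by (R).

(a) The set $Z=\{z\in N:ufz^\omega\notin K\}$ contains $f$ and is closed downwards. Let $z\in Z\cap fN$, and let $f=xx'$ in $N$. Then $(zx)(x'z)=z^2\in Z$, so $zx\in Z$ by (C1). Thus $Z$ contains $fz'$ for every product $z'$ of left factors. Hence $F\subseteq Z$.

(b) Let $\Xi$ be the set of tails $\zeta$ with $uf\zeta\notin K$. Let $\zeta\in\Xi$, and let $f=xx'$ in $N$. Since $(fx)x'=f$, condition (C2) gives $ufx\zeta\notin K$. So $\Xi$ is closed under left multiplication by left factors, and therefore by elements of $F$.

From $y\xi\in\Xi$ we obtain $zy^\rho\xi\in\Xi$. Since $z\le fzy^\rho$, it follows that $uz\xi\notin K$. ∎

**Lemma 11.** Assume (R) and (C). Obtain $\bar H$ from a typed graph $H$ by identifying vertices that have the same type and lie in the same component. Then $\bar H$ accepts if and only if $H$ does.

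*Proof.* Identification preserves accepted paths, and it does not change the components or their order. It therefore suffices to identify just two such vertices $p,q$, of type $e$, and show that a rejecting $H$ remains rejecting.

Take an infinite path from a start of the new graph. If it avoids the merged vertex, it is a path of $H$. Otherwise cut it at each visit to that vertex.

The first part is a path of $H$ ending in $p$, say. Let $u=ue$ be its value, including the factor from the start. Each later finite part is a path of $H$ with both ends in $\{p,q\}$, so its value lies in $N=eTe$.

These parts have finitely many values. Choose a nonempty closed path of $H$ at $p$ that visits $q$ and contains one part of each value. Repeat it $\rho$ times, and let $f$ be the resulting idempotent value. Since $H$ rejects, $uf^\omega\notin K$. The values of the parts lie in the monoid $F$ of Lemma 10.

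Suppose there are infinitely many visits. The whole product can then be grouped as $uzz'^\omega$ with $z,z'\in F$. By (a), $ufz'^\omega\notin K$. By (b) with $y=e$, the product is not in $K$.

Suppose there are finitely many visits. The product is then $uz\xi$, where $z\in F$ and $\xi$ comes from an infinite path of $H$ starting at $p$ or $q$. Let $y\in F$ be the value of a nonempty initial segment of the closed path ending at that vertex. Since $H$ rejects, $ufy\xi\notin K$. By (b), $uz\xi\notin K$. ∎

The graph $\bar H$ and its closure are first-order definable from $H$, and its components have at most $|T|$ vertices.

### D. Graphs with bounded components

**Lemma 12.** If $T$ is aperiodic, then fixed first-order formulas define a sample in every typed graph whose components have at most $|T|$ vertices.

*Proof.* A *listing* is a first-order definable assignment of sets $V(p,q)\subseteq T^1$, each member of which is the value of a path from $p$ to $q$.

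Let $\mathcal I$ be an ideal of $T$, possibly empty. Call $(p,q)$ *heavy* if it has a *witness*, that is, a pair $(p',q')$ with $p\preceq p'$, $q'\preceq q$ and $V(p',q')\cap\mathcal I\neq\emptyset$. Call $V$ *good for $\mathcal I$* if every pair $p\preceq q$ is heavy or has $V(p,q)\ne\emptyset$.

The listing of edges and empty paths is good for $T$. A listing good for $\emptyset$ yields the sample
$$\{xy: p\xrightarrow{x}p'\text{ is an edge and }y\in V(p',q)\}.$$
So let $V$ be good for $\mathcal I\ne\emptyset$, and let $J$ be a maximal $\mathcal J$-class in $\mathcal I$. It suffices to construct a listing good for the ideal $\mathcal I'=\mathcal I\setminus J$. Below, "heavy" refers to $V$ and $\mathcal I$.

Let $W$ list the products along chains of at most $2|T|+3$ items, each item being an edge or a value listed by $V$. Let $W'$ allow twice as many items.

*Claim.* Every heavy pair has a decomposition $p=p_0,\dots,p_n=q$, $n\ge1$, into heavy pairs with values $x_i\in W(p_{i-1},p_i)\cap\mathcal I$.

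Choose a witness $(p',q')$ with $q'$ minimal for $\prec$. If $p$ is in the component of $p'$, fewer than $|T|$ edges lead to $p'$. Otherwise, some $r$ with $p\preceq r\prec p'$ has an edge into that component. By minimality, $(p,r)$ is not heavy, so $V(p,r)\neq\emptyset$. In either case, at most $|T|+1$ items lead from $p$ to $p'$.

Append a value from $V(p',q')\cap\mathcal I$. At most $|T|$ further edges lead to a vertex $q''$ with $q''=q$ or $q'\prec q''\preceq q$. If $q''=q$, stop. If $(q'',q)$ is not heavy, append a value from $V(q'',q)$ and stop. Otherwise put $p_1=q''$ and decompose $(q'',q)$. This terminates because $p\prec q''$, and the claim follows.

We also need a fact about Green's relations [14]. Suppose all $x_i$ and all $x_ix_{i+1}$ lie in $J$. Since $T$ is finite, $x_ix_{i+1}\,\mathcal R\,x_i$. Since $\mathcal R$ is a left congruence, $x_1\cdots x_n\,\mathcal R\,x_1$. Dually, $x_1\cdots x_n\,\mathcal L\,x_n$. In an aperiodic semigroup, these two relations determine the product.

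Let $V'(p,q)$ consist of $W'(p,q)$ and of all $z$ for which both of the following hold.

1. No $p',q'$ with $p\preceq p'$ and $q'\preceq q$ have $W'(p',q')\cap\mathcal I'\ne\emptyset$.
2. There are a heavy pair $(r,r')$ and values $x\in W(p,r)\cap J$ and $y\in W(r',q)\cap J$ with $x\,\mathcal R\,z\,\mathcal L\,y$.

These conditions are first-order. To see that $V'$ is a listing, insert a decomposition of $(r,r')$ between $x$ and $y$. All factors, and all products of two adjacent factors, lie in $\mathcal I$. By condition 1 they lie in $J$. So the resulting path has value $z$.

To see that $V'$ is good for $\mathcal I'$, let $p\preceq q$. If condition 1 fails, the pair has a witness for $V'$ and $\mathcal I'$. If the pair is not heavy, or has a decomposition with $n\le2$, then $W'(p,q)\neq\emptyset$. In the remaining case, condition 1 holds and there is a decomposition with $n\ge3$. Then $z=x_1\cdots x_n$ satisfies condition 2 with $(r,r')=(p_1,p_{n-1})$. ∎

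Without aperiodicity, the problem is close to that of evaluating a single path. A *product gate* multiplies a list of elements of $T^1$.

**Proposition 13.** Multiplication of lists in $T^1$ is computable by $\mathsf{AC}^0$ circuits with oracle gates for $\mathrm{MC}^+(K)$. Conversely, if (R) and (C) hold, then $\mathrm{MC}^+(K)$ has constant-depth circuits of size $n^{O(\log n)}$ with product gates of polynomial fan-in.

*Proof.* Discard the factors equal to $1$. By the definition of $T$, a nonempty product $x_1\cdots x_n$ is determined by the membership in $K$ of $ux_1\cdots x_nvw^\omega$ and $u(x_1\cdots x_nv)^\omega$, for finitely many $u,v,w$. Each of these is the only trace of a lasso-shaped structure, which can be written down with its closure in $\mathsf{AC}^0$.

For the converse, by Lemmas 5, 6 and 11 it suffices to evaluate one path for each pair $p\preceq q$ of $\bar H$. Prefixing edges then gives a sample, as in Lemma 12.

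Let $\nu(p,q)=|\{r:p\prec r\preceq q\}|$. If $\nu(p,q)=0$, use a path of fewer than $|T|$ edges. Otherwise, on any path from $p$ to $q$, let $r$ be the last vertex with $\nu(p,r)\le\nu(p,q)/2$, and let $r'$ be the next vertex. Since $\nu(p,r')+\nu(r',q)\le\nu(p,q)$, we also have $\nu(r',q)\le\nu(p,q)/2$.

Counting within any fixed factor greater than $1$ is in $\mathsf{AC}^0$ [16]. So an $\mathsf{AC}^0$ circuit can select, for every such pair, an edge $r\to r'$ with $p\preceq r$, $r'\preceq q$ and
$$\nu(p,r),\ \nu(r',q)\le\tfrac34\,\nu(p,q).$$
Recursing on $(p,r)$ and $(r',q)$ gives a binary tree of depth $O(\log n)$. The pair at each node is found in constant depth by a disjunction over the $n^{O(\log n)}$ possible sequences of pairs on its branch. One product gate then multiplies the labels in left-to-right order, with $1$ at absent nodes. ∎

### E. The classification

We use Smolensky's theorem [17]: for distinct primes $p,q$, counting modulo $p$ requires size $2^{n^{\Omega(1)}}$ in constant depth, even with gates that count modulo $q$. Combining the preceding results gives the main theorem.

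**Theorem 14.** Let $K$ be an $\omega$-regular property.

(i) If (R) fails, then $\mathrm{MC}^+(K)$ is $\mathsf{NL}$-complete.

(ii) If (R) holds and (C) fails, then $\mathrm{MC}^+(K)$ is $\mathsf L$-complete.

(iii) If (R) and (C) hold and $K$ is definable in LTL, then $K$ has a closed formula and $\mathrm{MC}^+(K)\in\mathsf{AC}^0$.

(iv) If (R) and (C) hold and $K$ is not definable in LTL, then $\mathrm{MC}^+(K)$ is in $\mathsf L$ but not in $\mathsf{AC}^0$. It is equivalent to multiplication in $T^1$ in the sense of Proposition 13.

In particular, $K$ has a closed formula if and only if $\mathrm{MC}^+(K)\in\mathsf{AC}^0$, and this happens exactly in case (iii). The case is decidable from a Büchi automaton for $K$.

*Proof.* Part (i) is Theorem 3. Part (ii) follows from Theorem 8 and Proposition 9.

For (iii), Lemmas 5 and 11 define in first-order logic a typed graph with bounded components that is equivalent to the cut. Lemma 12 defines a sample of it, and Lemma 6 defines acceptance. Lemma 1 now applies.

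For (iv), membership in $\mathsf L$ is Theorem 8. The semigroup $T$ contains a group of prime order $p$. By Proposition 13, $\mathrm{MC}^+(K)\in\mathsf{AC}^0$ would put counting modulo $p$ in $\mathsf{AC}^0$, which is impossible.

An $\mathsf L$-hard problem is not in $\mathsf{AC}^0$ either. So by Lemma 1, no closed formula exists outside case (iii). Finally, (R), (C) and aperiodicity are finite checks on $T$, using membership tests for ultimately periodic words. ∎

**Remark 15.** The characterization of closed formulas uses no unproved complexity assumption. Theorem 14 also holds for ordinary Kripke structures given with their reachability relation, since its proofs depend only on cuts.

## V. An illustrative example

Consider a treatment process in the spirit of [1], in which two drugs must be given alternately. Each state satisfies exactly one of $a$ (the first drug is given), $b$ (the second is given) and $c$ (neither is given). Let

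$$K_a=\lozenge\big(a\wedge\bigcirc(c\,\mathsf U\,a)\big),\qquad K_b=\lozenge\big(b\wedge\bigcirc(c\,\mathsf U\,b)\big).$$

For each property below, the value of $c$ is an identity of $T$. We write words for their values.

*The first drug is repeated.* We have $aca\,c^\omega\in K_a$ and $ab^\rho a\,c^\omega\notin K_a$. So $c\not\le b^\rho$, and $\mathrm{MC}^+(K_a)$ is $\mathsf{NL}$-complete. By symmetry, so is $\mathrm{MC}^+(K_b)$.

*Some drug is repeated.* For $K_a\vee K_b$, the values are $c,a,b,ab,ba$ and $0$. Here $0$ is the value of words containing a repetition, and it is the greatest element. Inserting $ab$ or $ba$ into a trace with a repetition leaves a repetition, so $c\le ab$ and $c\le ba$. For an idempotent $e\ne c$, we have $eTe\subseteq\{e,0\}$. Hence (R) holds.

Condition (C1) fails, since $ca^\omega$ is accepted and $c(ab)^\omega$ is not. Thus this disjunction of two $\mathsf{NL}$-complete properties is $\mathsf L$-complete.

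*Some drug is repeated, or the treatment never ends.* For $K_a\vee K_b\vee\square\lozenge\neg c$, condition (R) holds for the same reasons. If $xy$ involves a drug, then $u(xy)^\omega$ is accepted. Otherwise $x=y=c$. So (C) holds, and this property has a closed formula.

*The number of doses is even or infinite.* The values are "no dose", "odd" and "even and positive". The first is below the third, which gives (R). Condition (C) holds as in the previous case. The last two values form a group, so case (iv) applies and the problem is not in $\mathsf{AC}^0$.

Product gates for this semigroup need only parity and Boolean gates. By Proposition 13 and Smolensky's theorem, counting modulo $3$ does not reduce to the problem, so it is not $\mathsf L$-hard. The trichotomy for LTL therefore does not extend to all $\omega$-regular properties.

## VI. Conclusions

Formula (1) and its proof by joining optimal paths extend to different classes of $\omega$-regular properties of finite structures. The joining argument works exactly under (R), and model checking from $P^+$ then needs only logarithmic space. A closed formula exists exactly when, in addition, (C) holds and the property is definable in LTL.

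Several questions remain open.

- The constant in Lemma 2 comes from Ramsey's theorem. Its true growth in $|T|$, and the size of the shortest closed formulas, are not determined here.
- We do not know whether the size $n^{O(\log n)}$ in Proposition 13 can be made polynomial.
- Cuts are special to max-min composition. A classification for max-product composition would need a different argument.
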